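# Minimax Shrinkage Estimates for Heteroscedastic Regression Models in Which Most Variances Are Arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the equispaced regression model

$$y_i=f(t_i)+\sigma_i z_i,$$

where the $z_i$ are independent $N(0,1)$, the $\sigma_i>0$ are unknown, and $f$ lies in a ball of the Besov space $B^s_{p,q}$ with $s>1/p$. The design is cut into windows of $w$ consecutive points ($n$ and $w$ are powers of two), and only the smallest $\sigma_i$ in each window is restricted. If these minima are bounded by a constant, the minimax squared $L_2$ risk has exact order $\min\{1,(n/w^{4/3})^{-2s/(2s+1)}\}$, against $(n/w)^{-2s/(2s+1)}$ for known variances.

More generally, each window may have its own bound. We prove an upper bound on the risk for every list of bounds. For piecewise monotone lists it is sharp up to constants and an additive approximation term. The estimate uses $w$ and the Besov parameters, but neither the variances nor their bounds. A second estimate needs only an upper bound on $s$. It loses at most a factor $(\log n)^{2s/(2s+1)}$ in the main term, and for some variances this loss is unavoidable.

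**Key Words and Phrases:** Besov Space; Heteroscedasticity; Minimax Risk; Nonlinear Pyramid; Sign Statistics; Unknown Variances.

## 1 Introduction

The data are

$$y_i=f(t_i)+\sigma_i z_i,\qquad t_i=(i-1)/n,\quad i=1,\dots,n, \tag{1}$$

where $n$ is a power of two, $\sigma_i>0$, and the $z_i$ are independent $N(0,1)$. An estimate of $f$ is judged by its integrated risk or its discrete risk,

$$R(\hat f,f)=E\int_0^1(\hat f-f)^2,\qquad R_n(\hat f,f)=\frac1n\sum_{i=1}^nE\{\hat f(t_i)-f(t_i)\}^2. \tag{2}$$

Gao (1997, Theorem 1) obtained the rate $n^{-2s/(2s+1)}\log n$ for wavelet shrinkage over Besov classes. There the $\sigma_i$ are known, bounded above and bounded away from zero. Theorem 2 of that paper replaces knowledge of the variance function by a consistent estimate of it.

Later work went in several directions. Efromovich and Pinsker (1996) found sharp adaptive estimates over Sobolev classes when the unknown variance function is regular. Chesneau (2007) and Pensky (2013) allowed a known, unbounded noise level and matched lower bounds up to logarithmic factors. Antoniadis et al. (2014) studied the related problem of a vanishing design density. Brown et al. (2008) used local medians for identically distributed errors of unknown law. Baraud and Maillard (2025) gave $\ell_1$ risk bounds that depend on an average of the error moments.

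In this paper most of the variances are left completely free, so there is no variance function to estimate and no average to bound. Let $w\le n$ be a power of two, and cut the design into consecutive windows $W_1,\dots,W_{n/w}$ of $w$ points. For a list $\tau=(\tau_1,\dots,\tau_{n/w})$ of positive numbers put

$$\Sigma(w,\tau)=\Big\{\sigma\in(0,\infty)^n:\ \min_{i\in W_a}\sigma_i\le\tau_a\ \text{ for all }a\Big\}. \tag{3}$$

The statistician is not told which observation of a window obeys the bound. Gao's assumption is contained in the case $w=1$ with constant $\tau$. We show that the effective sample size is $n/w^{4/3}$, whereas it is $n/w$ when the variances are known. Theorem 1 gives the precise statement, with no logarithmic loss in the main term.

The closest earlier work on variances of this kind is parametric. Suppose that $n$ Gaussian observations have a common mean and that $n/w$ of them have variance at most one. For $w\le n^{3/4}$, the squared error $w^{4/3}/n$ appears in the lower bounds of Liang and Yuan (2020) and, up to logarithmic factors, in the upper bounds of Compton and Valiant (2024). See also Han et al. (2026), and Compton and Schramm (2026) for linear regression. We take the two-level variance mixture from Liang and Yuan. From Compton and Valiant we take the idea of counting signs near a candidate value when the median is not accurate enough.

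Section 2 describes the estimate and states the main theorem. Section 3 treats unknown smoothness and unknown $w$. Section 4 discusses the limits of the results, and Section 5 contains the proofs.

## 2 Multiscale Shrinkage Estimates

### 2.1 Shrinkage Procedure

Fix an integer $m\ge1$. Throughout, "polynomial" means a polynomial of degree less than $m$. Let $0<p,q\le\infty$ and $1/p<s<m$, and let $\mathcal F$ be the ball of radius $M$ in $B^s_{p,q}[0,1]$. Unless stated otherwise, positive constants $c,C$ depend only on $s,p,q,m$.

Let $\mathcal D_j$ be the set of half-open dyadic intervals of length $2^{-j}$ in $[0,1)$. Put $\|g\|_I=\sup_I|g|$ and $b_I=\min_P\|f-P\|_I$, the minimum being over polynomials. For an array $v=(v_I)$ define

$$\|v\|_{\mathbf b}=\Big\|\big(2^{j(s-1/p)}\|v\|_{\ell_p(\mathcal D_j)}\big)_{j\ge0}\Big\|_{\ell_q}.$$

Fix $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. Let $\varphi_I$ be its copy on $I$, with the same height. We use two standard facts, valid for $1/p<s<m$:

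$$\|f\|_\infty+\|(b_I)\|_{\mathbf b}\le C\|f\|_{B^s_{p,q}},\qquad \Big\|\sum_Iv_I\varphi_I\Big\|_{B^s_{p,q}}\le C\|v\|_{\mathbf b}. \tag{4}$$

The first comes from the characterization by oscillations (Triebel, 1992, Section 3.5.1). The second comes from the atomic decomposition (Frazier and Jawerth, 1985).

One huge $\sigma_i$ ruins every empirical wavelet coefficient in which $y_i$ enters. We therefore use a nonlinear pyramid, in the spirit of Donoho and Yu (2000).

Let $K$ be the smallest power of two with $K\ge16m^2$. The *blocks* of a dyadic interval are its $K$ equal parts. For a block $B$ with $n_B$ design points put

$$T=n_Bw^{-2/3},\qquad L=n_Bw^{-4/3}.$$

For a vector $x$ indexed by these points, let $\lambda(x)$ be the $\lceil T/4\rceil$-th smallest $|x_i|$, and define

$$S_\lambda(x)=\sum_i\operatorname{sgn}(x_i)1\{|x_i|\le\lambda\},\qquad Z_B(x)=\frac{S_\infty(x)}{T}+\chi\Big(\frac{w\,S_{\lambda(x)}(x)}{n_B}\Big). \tag{5}$$

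Here $\chi$ clips its argument to $[-1/128,1/128]$. Note that $Z_B$ is odd. We *declare $x$ positive* if $Z_B(x)>0$. The lack of fit of a polynomial $P$ on $I$ is

$$\Delta_I(P)=\sup\{t\ge0:\ y-P-t\ \text{ or }\ P-y-t\ \text{ is declared positive on some block of }I\}, \tag{6}$$

with $\sup\emptyset=0$.

Put $N=nw^{-4/3}$, and let $J$ be the largest integer with $N2^{-J}\ge AK\log(2+N)$. Here $A$, and $C_1$ below, are sufficiently large constants. If $J<1$ we set $\hat f=0$. Otherwise there are three steps, in which all choices are made measurably.

[1] For $I\in\mathcal D_j$, $j\le J$, choose a polynomial $\hat P_I$ with $\Delta_I(\hat P_I)\le\inf_P\Delta_I(P)+M4^{-js}$. For $j<J$ form the detail
$$D_I=\sum_{I'\text{ half of }I}(\hat P_{I'}-\hat P_I)1_{I'}.$$
For $I=[0,1)$ the term $\hat P_I$ is omitted.

[2] Shrink the details into a Besov body. Consider arrays $\theta=(\theta_I)$ on the levels $j<J$, where $\theta_I$ is supported on $I$ and is a polynomial on each half of $I$. Write $|\theta|=(\|\theta_I\|_I)$ and $\Theta=\{\theta:\||\theta|\|_{\mathbf b}\le C_1M\}$. For a nonnegative array $e$ put
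$$\Omega(e)=\sup\Big\{\Big\|\sum_Iv_I1_I\Big\|_{L_2}:\ 0\le v\le e,\ \|v\|_{\mathbf b}\le M\Big\}.$$
Let $\hat\theta$ minimize the continuous function $\Omega(|D-\theta|)$ over the compact set $\Theta$.

[3] Set $\hat f=\sum_I\hat\theta_I$.

Step [2] follows the optimal recovery view of shrinkage (Donoho, 1995). It needs no noise level.

### 2.2 Global Risk

Let $\sigma_B(w)$ be the $\lceil n_B/(2w)\rceil$-th smallest $\sigma_i$ in the block $B$. The first lemma shows that $Z_B$ detects a shift of order $\sigma_B(w)/\sqrt L$, whatever the remaining variances are.

**Lemma 1** *Let $L\ge1$. For every $f$ and $\sigma$ there is a random variable $\xi_B\ge0$, determined by the observations in $B$, such that*

$$(E\xi_B^\rho)^{1/\rho}\le C_m\sqrt{\rho(1+\rho/L)}\qquad(\rho\ge2) \tag{7}$$

*and the following holds with an absolute constant $0<c_1\le1/128$. On the event $\xi_B\le c_1\sqrt L/4$, for all polynomials $P$, all $\delta>0$ and either sign,*

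$$\delta\le\pm(f-P)\le2\delta\ \text{ on }B\quad\Longrightarrow\quad\pm Z_B(y-P)\ge c_1\min\Big\{1,\frac{\delta}{\sigma_B(w)}\Big\}-\frac{2\xi_B}{\sqrt L}. \tag{8}$$

*The design points in $B$ need not be equally spaced.*

To describe the risk, put

$$\alpha=\frac1{2s+1},\qquad s'=s+\frac12-\frac1p,\qquad s_0=\min(s,s'),\qquad \bar q=\begin{cases}q,&p\ne2,\\2,&p=2.\end{cases}$$

Let $\phi(x,\eta)=\min\{x,x^\alpha\eta^{1-\alpha}\}$. For a positive sequence $\eta=(\eta_k)_{k\ge0}$ define

$$\Phi[\eta]=\sup\Big\{\sum_{k\ge0}\phi(2^{-ks'}u_k,\eta_k)^2:\ u_k\ge0,\ \|u\|_{\ell_{\bar q}}\le M\Big\}. \tag{9}$$

Regard $\tau$ as the step function equal to $\tau_a$ on $[(a-1)w/n,aw/n)$. Its decreasing rearrangement is $\tau^*(u)=\max\{x:|\{\tau\ge x\}|\ge u\}$. Set

$$\Phi(\tau,N)=\Phi\big[(\tau^*(2^{-k})/\sqrt N)_{k\ge0}\big],\qquad r(N)=M^2\min\Big\{1,\frac{\log(2+N)}{N}\Big\}^{2s_0}.$$

**Theorem 1** *Let $0<p,q\le\infty$, $1/p<s<m$ and $M>0$. Let $w\le n$ be powers of two and put $N=nw^{-4/3}$.*

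*(i) The estimate $\hat f$, which depends on neither $\sigma$ nor $\tau$, satisfies for every list $\tau$*

$$\sup_{\sigma\in\Sigma(w,\tau)}\ \sup_{f\in\mathcal F}R(\hat f,f)\le C\{\Phi(\tau,N)+r(N)\}.$$

*(ii) If $\tau$ consists of at most $H$ monotone runs, then every estimate $\check f$, even one that depends on $\tau$, satisfies*

$$\sup_{\sigma\in\Sigma(w,\tau)}\ \sup_{f\in\mathcal F}R(\check f,f)\ge c_H\,\Phi(\tau,N).$$

*(iii) If estimates may depend on $\sigma$, then the bound in (i) is attainable with $N=n/w$, and (ii) holds with $N=n/w$. For $w=1$ the lower bound holds at the single vector $\sigma=\tau$.*

*The upper bounds also hold for $R_n$. The lower bounds hold for $R_n$ after subtracting $C_HM^2n^{-2s_0}$. The constants do not depend on $n,w,\tau,M$.*

**Remark 1:** The quantity $\Phi(\tau,N)$ does not depend on the order of the list. Thus, for every list, (i) and (ii) with $H=1$ determine the minimax risk over all its reorderings, up to constants and the term $r(N)$.

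**Remark 2:** Suppose that $M$ is fixed and at least half of the $\tau_a$ exceed a fixed positive number. The term $k=1$ of (9) gives $\Phi(\tau,N)\ge c\min\{1,N^{-2s\alpha}\}$. Since $s_0\ge\min(s,1/2)>s\alpha$, the term $r(N)$ can then be dropped.

### 2.3 Examples

In these examples $M$ is fixed.

**Example 1: one bounded variance in each window.** Let $\tau_a\equiv1$. The term $k=0$ of (9) gives a lower bound for $\Phi$. Replacing every $u_k$ by $M$ gives an upper bound of the same order. Hence, uniformly in $n$ and $w$,

$$\inf_{\check f}\ \sup_{\sigma\in\Sigma(w,\tau)}\ \sup_{f\in\mathcal F}R(\check f,f)\asymp\min\Big\{1,\Big(\frac{w^{4/3}}{n}\Big)^{2s/(2s+1)}\Big\}. \tag{10}$$

Uniformly consistent estimation is possible exactly when $w=o(n^{3/4})$. With known variances the order is $(w/n)^{2s/(2s+1)}$, and $w=o(n)$ suffices. For $w=1$, (10) is Gao's rate without the logarithm, without a lower bound on the variances, and without any estimate of them.

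**Example 2: unbounded minima.** Let $\tau_a=(aw/n)^{-\mu}$ with $\mu>0$, and let $N\to\infty$. For $2^k\le n/w$, the second entry in the minimum defining $\phi$ is $u_k^\alpha2^{k\alpha(2s\mu-s')}N^{-s\alpha}$. For $u_k=M$ the two entries cross where $2^{k(s'+\mu)}\asymp\sqrt N$. Summing geometric series, and using Hölder's inequality in the middle case, we find that the minimax risk has order

$$\begin{cases}N^{-2s/(2s+1)},&\mu<s'/(2s),\\ N^{-2s/(2s+1)}(\log N)^{(1-2\alpha/\bar q)_+},&\mu=s'/(2s),\\ N^{-s'/(s'+\mu)},&\mu>s'/(2s).\end{cases}$$

For $w=1$ these powers of $N$ agree with those of Pensky (2013) for a known noise level.

**Example 3: piecewise monotone variances.** Take $w=1$ and $\tau=\sigma$, with a bounded number of monotone runs. Both variance functions simulated by Gao (1997) are of this kind. Up to a constant and $r(n)$, the estimate $\hat f$ does as well as the best estimate that knows this particular $\sigma$.

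## 3 Shrinkage with Unknown Smoothness and Window Length

The next estimate depends only on $m$. It combines multiscale sign tests (compare Dümbgen and Johns, 2004) with the comparison of confidence intervals across scales (Lepski, 1990; Goldenshluger and Nemirovski, 1997). Assume $n\ge K$, and let $A_0,A_1$ be sufficiently large constants depending on $m$.

[1] Let $Q_\lambda(x)=\#\{i:|x_i|\le\lambda\}$. Now declare $x$ positive if, for some $\lambda\in(0,\infty]$,
$$S_\lambda(x)>A_0\big\{\sqrt{Q_\lambda(x)\log n}+\log n\big\}.$$
Define $\Delta_I$ by (6) with this rule.

[2] For $t\in I$ put
$$U_I^+(t)=\sup_P\{P(t)-2\Delta_I(P)\},\qquad U_I^-(t)=\inf_P\{P(t)+2\Delta_I(P)\}.$$

[3] Start from $\tilde f_{-1}=0$. For $j=0,\dots,\log_2(n/K)$ set
$$\tilde f_j=\max\{U_I^-,\min(U_I^+,\tilde f_{j-1})\}\quad\text{on each }I\in\mathcal D_j.$$
Let $\tilde f$ be the last iterate, clipped to $[-n,n]$.

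The accuracy available on $I$ is

$$\tilde e_I=\max_{B\text{ block of }I}\ \min_w\ \sigma_B(w)\Big(\frac{A_1w^{4/3}\log n}{n_B}\Big)^{1/2}.$$

The minimum is over powers of two with $A_1w^{4/3}\log n\le n_B$, and it is $\infty$ if there are none. Thus the best $w$ may change with location and scale.

**Theorem 2** *(i) For every $\sigma$ and every $f$ with $\|f\|_\infty\le n$, with probability at least $1-n^{-2m-2}$,*

$$|\tilde f(t)-f(t)|\le\min\Big\{3\|f\|_\infty,\ \min_{I\ni t,\ |I|\ge K/n}(5b_I+2\tilde e_I)\Big\}\quad\text{for all }t\in[0,1).$$

*(ii) For all $s,p,q,M,w,\tau$ as in Theorem 1(i), with $N=nw^{-4/3}$,*

$$\sup_{\sigma\in\Sigma(w,\tau)}\ \sup_{f\in\mathcal F}R(\tilde f,f)\le C\Big\{\Phi\Big(\tau,\frac N{\log n}\Big)+\min\Big(1,\frac{\log n}N\Big)^{2s_0}\Big\},$$

*where $C$ may also depend on $M$. The same bound holds for $R_n$.*

By (9), $\Phi(\tau,N/\log n)\le(\log n)^{2s/(2s+1)}\Phi(\tau,N)$. This factor cannot be reduced uniformly over the variances, even when they are known.

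**Proposition 1** *Fix $p,q,M$ and $1/p<s<s_1<m$. There are $\lambda_0>2s/(2s+1)$ and, for all large $n$, a nonincreasing vector $\sigma$ with the following properties. The minimax risks over the balls of smoothness $s$ and $s_1$ are $O(n^{-2s/(2s+1)})$ and $O(n^{-\lambda_0})$. Every estimate with risk $O(n^{-\lambda_0})$ at $f=0$ has, for large $n$, maximal risk at least $c(\log n/n)^{2s/(2s+1)}$ over the first ball, with $c>0$ independent of $n$.*

## 4 Conclusions and Discussions

The classical Besov rate needs neither a variance estimate nor a bound on most of the variances. When only one variance in each window of $w$ is bounded, not knowing which one costs a factor of order $w^{1/3}$ in sample size.

The results have some limits. We assume $s>1/p$, so that point values of $f$ are defined. When the $\tau_a$ are so small that $r(N)$ dominates $\Phi(\tau,N)$, our bounds need not match. For a fixed list with many monotone runs, the upper bound holds but is not claimed to be sharp. We have not decided whether adaptation to $w$ alone has a cost, and we make no claim about fast computation.

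## 5 Technical Details

### 5.1 Proof of Lemma 1

Write $\varepsilon_i=\sigma_iz_i$, and let all sums run over $B$. The function $F(u)=\sum_i\Pr(|\varepsilon_i|\le u)$ is continuous and concave, and it increases from $0$ to $n_B\ge T$. Define $u_0<u_1$ by $F(u_0)=T/8$ and $F(u_1)=T/2$. Then $F(2u_1)\le T$.

Let $h_i(P,\lambda)$ be the $i$-th summand of $S_\lambda(y-P)$, and let $h_i^\circ=h_i1\{|\varepsilon_i|\le2u_1\}$. Let $\xi_B$ be the largest of

$$n_B^{-1/2}\sup_P\Big|\sum_i(h_i-Eh_i)(P,\infty)\Big|,\qquad T^{-1/2}\sup_{P,\lambda}\Big|\sum_i(h_i^\circ-Eh_i^\circ)(P,\lambda)\Big|,$$

$$T^{-1/2}\max_{u\in\{u_0,u_1\}}\big|\#\{i:|\varepsilon_i|\le u\}-F(u)\big|.$$

We use the following maximal inequality. For a class of subsets of $X$ points with VC dimension at most $d$, the supremum of the absolute Rademacher sums over the class has $L_\rho$ norm at most $C_d\sqrt{\rho X}$ (van der Vaart and Wellner, 1996, Corollary 2.2.5 and Theorem 2.6.4).

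The sets $\{(t,y):0<\pm(y-P(t))\le\lambda\}$ have VC dimension bounded in terms of $m$. Symmetrize, and apply the maximal inequality conditionally on the data. For the first quantity take $X=n_B$. For the other two take $X=\#\{i:|\varepsilon_i|\le2u_1\}$. This is a sum of independent indicators with mean at most $T$, so its $L_{\rho/2}$ norm is at most $C(T+\rho)$. Since $T\ge L$, (7) follows.

We prove (8) for the plus sign; the other case is symmetric. Put $d_i=f(t_i)-P(t_i)\in[\delta,2\delta]$ and $x=y-P=\varepsilon+d$. Note that

$$\frac{\sqrt{n_B}}T=\frac{w\sqrt T}{n_B}=\frac1{\sqrt L}. \tag{11}$$

Since $Eh_i(P,\infty)=\Pr(|\varepsilon_i|\le d_i)$, concavity of $F$ gives

$$\frac{S_\infty(x)}T\ge\frac18\min\Big\{1,\frac\delta{u_0}\Big\}-\frac{\xi_B}{\sqrt L}. \tag{12}$$

If $\delta\ge u_0/8$, then $Z_B(x)\ge1/64-1/128-\xi_B/\sqrt L$, and (8) holds.

Suppose that $\delta<u_0/8$, so that $d_i\le u_0/4$. On the event of the lemma $\xi_B\sqrt T<T/8$, and therefore $u_0<\lambda(\varepsilon)\le u_1$. Hence $\lambda(x)\in[3u_0/4,\ u_1+u_0/4]$. For every fixed $\lambda$ in this interval, $h_i^\circ=h_i$ identically. If $g_i$ is the density of $\varepsilon_i$, then

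$$Eh_i(P,\lambda)=\int_{-d_i}^{d_i}\{g_i(v)-g_i(\lambda+v)\}\,dv\ \ge\ \Pr(|\varepsilon_i|\le\delta)\Big\{1-\exp\Big(-\frac{3u_0^2}{32\sigma_i^2}\Big)\Big\}. \tag{13}$$

The inequality holds because $(\lambda+v)^2-v^2\ge3u_0^2/16$ for $|v|\le u_0/4$.

These means are nonnegative, and $\chi$ is monotone and 1-Lipschitz. By (11), the second term of $Z_B(x)$ is thus at least $-\xi_B/\sqrt L$. If $u_0<\sigma_B(w)$, (8) now follows from (12).

If $u_0\ge\sigma_B(w)$, at least $n_B/(2w)$ of the means in (13) exceed $c\min\{1,\delta/\sigma_B(w)\}$. The second term of $Z_B(x)$ is then at least $c_1\min\{1,\delta/\sigma_B(w)\}-\xi_B/\sqrt L$, and the first is at least $-\xi_B/\sqrt L$. ∎

### 5.2 Three Deterministic Lemmas

**Lemma 2** *Let $e\ge0$. Suppose that on each block of $I$, for each polynomial $P$ and either sign, $\pm(y-P)$ is declared positive whenever $\delta\le\pm(f-P)\le2\delta$ on that block for some $\delta>e$. Then, for all polynomials $P$,*

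$$\|f-P\|_I\le2\Delta_I(P)+5b_I+2e.$$

*Proof.* Let $P^*$ attain $b_I$, and put $a=\|P^*-P\|_I$ and $t=3a/4-3b_I-e$. Since $\|f-P\|_I\le a+b_I$, it suffices to show $\Delta_I(P)\ge t$. We may assume $t>0$.

By Markov's inequality for polynomials, $P^*-P$ varies by at most $2m^2a/K\le a/8$ on a block. So on some block, for one of the signs, $\pm(P^*-P)\in[7a/8,a]$. There $\pm(f-P)-t\in[\delta,2\delta]$ with $\delta=a/8+2b_I+e>e$. Hence $\pm(y-P)-t$ is declared positive. ∎

Given $\eta$, a *configuration* is a finite set of indices $k\ge0$, each with an integer $j_k\ge k$ and a number $u_k>0$, such that

$$x_k:=u_k2^{-ks'-(j_k-k)s}\le\eta_k2^{(j_k-k)/2}. \tag{14}$$

Its *value* is $\sum_kx_k^2$. Its *cost* is the $\ell_q$ norm, over $j$, of $\|(u_k)_{k:j_k=j}\|_{\ell_p}$. Dividing all the $u_k$ by a number greater than one preserves (14).

**Lemma 3** *The supremum of the values of configurations of cost at most $M$ lies between $c\,\Phi[\eta]$ and $C\,\Phi[\eta]$.*

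*Proof.* Since $s\alpha=(1-\alpha)/2$, (14) implies $x_k\le\phi(2^{-ks'}u_k,\eta_k)$. For given $u_k$, the smallest admissible $j_k$ gives $x_k\ge2^{-s}\phi(2^{-ks'}u_k,\eta_k)$. So $\Phi[\eta]$ is comparable to the supremum of the values under the constraint $\|u\|_{\ell_{\bar q}}\le M$. It remains to compare the two constraints. Note that $x_k=u_k2^{-j_ks}2^{-k(1/2-1/p)}$.

Let $p\ne2$. Among the indices with the same pair $(j_k,\lfloor\log_2u_k\rfloor)$, keep only one with the largest $x_k$. Within such a class, the $x_k$ are within a factor two of distinct terms of a nonconstant geometric sequence. So the value falls by at most a constant factor, and neither the cost nor $\|u\|_{\ell_q}$ increases. At each level the remaining $u_k$ have distinct dyadic orders, so their $\ell_p$ and $\ell_q$ norms are both comparable to their maximum. The cost is now comparable to $\|u\|_{\ell_q}$, and division by a constant finishes this case.

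Let $p=2$, and put $E_j=\sum_{k\le j}\eta_k^22^{j-k}$. Under either constraint, the indices with $j_k=j$ contribute at most $\min\{M^24^{-js},E_j\}$. Since $E_{j+1}\ge2E_j$, the sum of these minima is at most a constant times the largest. Each minimum is the value of a one-level configuration, with $x_k$ proportional to $\eta_k2^{(j-k)/2}$ for $k\le j$. That configuration satisfies both constraints. ∎

For the next lemma, suppose that each $\mathcal D_j$, $j<J$, is partitioned into sets $G_{j0},\dots,G_{jj}$ with $|G_{jk}|\le2^{j-k}$. Write $l=j-k$ and

$$[v]_{jk,\rho}=2^{-k/2-l/\rho}\|v\|_{\ell_\rho(G_{jk})}.$$

This is nondecreasing in $\rho$. Put $\nu=4m$ and $\gamma=1/2-1/(4\nu)$.

**Lemma 4** *Let $\eta$ be positive and nondecreasing. There are numbers $\psi_k$, depending only on $\eta,M,s,p,m$, with $\sum_k\psi_k^2\le C\Phi[\eta]$ and the following property. Let $v\ge0$ be an array on the levels $j<J$, and let $C_0\ge1$ and $Y_k\ge1$. If*

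$$\|v\|_{\mathbf b}\le C_0M\qquad\text{and}\qquad[v]_{jk,\nu}\le C_0\eta_k(2^{l/2}+Y_k2^{\gamma l})\ \text{ for all }j,k,$$

*then, with $C$ depending also on $C_0$,*

$$\Big\|\sum_Iv_I1_I\Big\|_{L_2}^2\le C\Big\{\Phi[\eta]+\sum_kY_k^2\psi_k^2\Big\}.$$

*Proof. Step 1: the numbers $\psi_k$.* Put $\beta_k=M2^{-ks'}$ and $\vartheta=s/(s+\gamma)>1-\alpha$, and define

$$\psi_k=\beta_k\min\{1,(\eta_k/\beta_k)^\vartheta\}.$$

The ratio $\eta_k/\beta_k$ grows at least geometrically, and $\phi(\beta_k,\eta_k)^2\le\Phi[\eta]$ for each $k$. Where the ratio is at least one, $\psi_k=\beta_k=\phi(\beta_k,\eta_k)$ decreases geometrically. Elsewhere $\psi_k=\phi(\beta_k,\eta_k)(\eta_k/\beta_k)^{\vartheta-1+\alpha}$. Hence $\sum\psi_k^2\le C\Phi[\eta]$.

*Step 2: almost orthogonality.* Put $\bar p=\min(p,\nu)$. We have $\alpha/\bar p+(1-\alpha)/\nu<1/2$. This is clear if $\bar p=\nu$, and otherwise it follows from $1/p<s$ and $2s/\nu<1/2$. Choose $\omega\in(\alpha,1)$ such that

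$$\frac1\rho:=\frac\omega{\bar p}+\frac{1-\omega}\nu<\frac12.$$

Let $c_{jk}=[v]_{jk,\rho}$ and $g_{jk}=\sum_{I\in G_{jk}}v_I1_I$. The support of $g_{jk}$ has measure at most $2^{-k}$, and $\|g_{jk}\|_{L_\rho}=2^{k(1/2-1/\rho)}c_{jk}$. Hölder's inequality on the smaller support gives

$$\int g_{jk}g_{j'k'}\le c_{jk}c_{j'k'}2^{-|k-k'|(1/2-1/\rho)}.$$

Therefore

$$\Big\|\sum_Iv_I1_I\Big\|_{L_2}^2\le C\sum_k\Big(\sum_jc_{jk}\Big)^2. \tag{15}$$

Put $M_{jk}=2^{j(s-1/p)}\|v\|_{\ell_p(G_{jk})}$, so that $[v]_{jk,p}=M_{jk}2^{-ks'-ls}$. Monotonicity and interpolation of norms give $c_{jk}\le\Gamma_l([v]_{jk,p},[v]_{jk,\nu})$, where

$$\Gamma_l(a,d)=\min\{d,\ a^\omega d^{1-\omega},\ 2^{l/p}a\}.$$

This function is nondecreasing in both arguments. It is concave in $d$ and vanishes at $d=0$. We may therefore treat the two terms in the bound on $[v]_{jk,\nu}$ separately.

*Step 3: summing over levels.* Choose $\kappa>0$ with $s-\kappa>1/p$ and $\omega(s-\kappa)>(1-\omega)/2$. Suppose that $a_l>0$ satisfies $2^{-s-\kappa}\le a_{l+1}/a_l\le2^{-s+\kappa}$. Suppose also that $d_l=d_02^{gl}$ with $d_0>0$ and $g\in\{\gamma,1/2\}$. If $l^*$ is the first $l\ge0$ with $a_l\le d_l$, then

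$$\sum_{l\ge0}\Gamma_l(a_l,d_l)\le Ca_{l^*}. \tag{16}$$

Indeed, if $l^*=0$, use the third entry of $\Gamma_l$. Otherwise $d_{l^*}\le Ca_{l^*}$, and we use the first entry for $l<l^*$ and the second for $l\ge l^*$. All three series are dominated by geometric ones.

For the term $Y_k\eta_k2^{\gamma l}$, apply (16) with $a_l=C_0\beta_k2^{-ls}$. The resulting bound is

$$a_{l^*}\le\min\{a_0,\ a_{l^*}^{1-\vartheta}d_{l^*}^\vartheta\}\le C_0Y_k\psi_k.$$

For the term $\eta_k2^{l/2}$, put $\tilde M_{jk}=\max_{j'}2^{-\kappa|j-j'|}M_{j'k}$ for all $j\ge k$, and ignore those $k$ for which it vanishes. Convolution with a geometric sequence is bounded on every $\ell_r$, $0<r\le\infty$. So the mixed norm of $\tilde M$ ($\ell_p$ in $k$, then $\ell_q$ in $j$) is at most $CM$.

Apply (16) with $a_l=\tilde M_{k+l,k}2^{-ks'-ls}$, and set $j_k=k+l^*$ and $u_k=\tilde M_{j_k,k}$. This is a configuration of cost at most $CM$ with $x_k=a_{l^*}$. By Lemma 3, $\sum_kx_k^2\le C\Phi[\eta]$.

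We have shown that $\sum_jc_{jk}\le C(x_k+Y_k\psi_k)$. Inserting this in (15) completes the proof. ∎

### 5.3 Proof of Theorem 1

**Upper bounds.** If $J<1$, then $r(N)\ge cM^2$, and (4) suffices. Assume $J\ge1$, and fix $f\in\mathcal F$ and $\sigma\in\Sigma(w,\tau)$.

*The good event.* Every block in use has $L=N|B|\ge A\log(2+N)\ge1$, and so it is a union of windows. Let $\mathcal E$ be the event that $\xi_B\le c_1\sqrt L/4$ for all these blocks. By (7) and Markov's inequality, with $\rho$ a small multiple of $L$, each block fails with probability at most $Ce^{-cL}$. There are at most $2N$ blocks, so $\Pr(\mathcal E^c)\le CN^{-2s}$ when $A$ is large.

Since $\hat\theta\in\Theta$ and $s>1/p$, we always have $\|\hat f\|_\infty\le CM$. Thus $\mathcal E^c$ contributes at most $Cr(N)$ to either risk.

*The local fits.* Work on $\mathcal E$, and put

$$e_I=\max_{B\text{ block of }I}\frac{2\sigma_B(w)\xi_B}{c_1\sqrt L},\qquad\bar b_I=b_I+M4^{-js}\quad(I\in\mathcal D_j).$$

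By (4), $\|\bar b\|_{\mathbf b}\le CM$. By (8), Lemma 2 applies with $e=e_I$.

Next let $a=\|f-P\|_I$ and $t>3a+e_I$. Then $t\mp(f-P)\in[\delta,2\delta]$ on $I$ with $\delta=t-a>e_I$. By (8), neither vector in (6) is declared positive. Hence $\Delta_I(P)\le3\|f-P\|_I+e_I$.

It follows that $\Delta_I(\hat P_I)\le3\bar b_I+e_I$, and Lemma 2 gives $\|f-\hat P_I\|_I\le11\bar b_I+4e_I$. On the segment from a best approximating polynomial to $\hat P_I$ we can therefore find $P_I$ with

$$\|P_I-f\|_I\le13\bar b_I,\qquad\|\hat P_I-P_I\|_I\le4e_I.$$

*The shrinkage step.* Form details $\theta_I$ from the $P_I$ as in step [1]. Then $\|\theta_I\|_I\le C\bar b_I$, so $\theta\in\Theta$ when $C_1$ is large. Also $|D-\theta|\le8\bar e$, where $\bar e_I$ is the largest value of $e$ on $I$ and its two halves.

The functional $\Omega$ is monotone. It is also subadditive, since any $v\le e+e'$ splits as $\min(v,e)+(v-e)_+$. As $\||\hat\theta-\theta|\|_{\mathbf b}\le CM$, the definition of $\hat\theta$ gives

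$$\Big\|\sum_I\|\hat\theta_I-\theta_I\|_I1_I\Big\|_{L_2}\le C\Omega(|\hat\theta-\theta|)\le2C\Omega(|D-\theta|)\le16C\,\Omega(\bar e). \tag{17}$$

The sum $\sum_I\theta_I$ telescopes to $\sum_{I\in\mathcal D_J}P_I1_I$. This differs from $f$ by at most $13\sum_{I\in\mathcal D_J}\bar b_I1_I$. Comparing the $\ell_2$ and $\ell_p$ norms gives

$$\Big\|\sum_{I\in\mathcal D_J}\bar b_I1_I\Big\|_{L_2}^2\le CM^22^{-2Js_0}, \tag{18}$$

which is at most $Cr(N)$.

*Ranking the noise levels.* For $I\in\mathcal D_j$, $j<J$, let $\bar\sigma_I$ and $\xi_I$ be the maxima of $\sigma_B(w)$ and $\xi_B$ over the $3K$ blocks of $I$ and its halves. Rank the intervals of $\mathcal D_j$ by decreasing $\bar\sigma_I$. Let $G_{jk}$ contain those with rank in $(2^{j-k-1},2^{j-k}]$. These sets are not random.

If $\sigma_B(w)\ge x$, at least half of the windows in $B$ contain no $\sigma_i<x$, and so have $\tau_a\ge x$. Thus $\bar\sigma_I\ge x$ implies that $\{\tau\ge x\}$ covers a fraction at least $1/(4K)$ of $I$. Summing over the intervals of equal or smaller rank gives

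$$\bar\sigma_I\le\tau^*\big(2^{-k}/(8K)\big)\qquad(I\in G_{jk}). \tag{19}$$

Put $\eta_k=\tau^*(2^{-k}/(8K))/\sqrt N$. Shifting the index in (9) by $\log_2(8K)$ shows that

$$\Phi[\eta]\le(8K)^{2s'}\Phi(\tau,N). \tag{20}$$

*Taking expectations.* On $G_{jk}$ we have $\bar e_I\le C\eta_k2^{j/2}\xi_I$. Within a level the $\xi_I$ are independent, and by (7) their moments of order $2\nu$ are bounded. Hence

$$X_{jk}=2^{-l}\Big|\sum_{I\in G_{jk}}(\xi_I^\nu-E\xi_I^\nu)\Big|\qquad(l=j-k)$$

satisfies $EX_{jk}^2\le C2^{-l}$. Define $Y_k\ge1$ by

$$Y_k^2=1+\sum_{k\le j<J}2^{l/(2\nu)}X_{jk}^{2/\nu}.$$

Jensen's inequality gives $EY_k^2\le C$. Moreover,

$$[\bar e]_{jk,\nu}\le C\eta_k2^{l/2}(1+X_{jk}^{1/\nu})\le C\eta_k(2^{l/2}+Y_k2^{\gamma l}).$$

Lemma 4 thus applies to every $v$ in the definition of $\Omega(\bar e)$. With (20) it gives $E\,\Omega(\bar e)^2\le C\Phi(\tau,N)$. Together with (17) and (18), this proves (i).

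On $\mathcal E$ we bounded $|\hat f-f|$ pointwise by a function that is constant on the intervals of $\mathcal D_J$. So the same bound holds for $R_n$.

If $\sigma$ is known, keep one observation of smallest variance from each window. Apply the procedure to these $n/w$ observations, with $w$ replaced by $1$ and $N=n/w$. Lemma 1 does not require equal spacing, and (19) still holds. The same proof gives the upper bound in (iii).

**Lower bounds.** *A random choice of variances.* Independently in each window $W_a$, select one index uniformly and give it standard deviation $\tau_a$. Give the other indices standard deviation $V\tau_a$, where $V=w^{2/3}$. The resulting $\sigma$ always lies in $\Sigma(w,\tau)$.

After division by $\tau_a$, the noise in one window has density

$$\mathfrak p(x)=\Big\{\prod_{i=1}^wg(x_i)\Big\}\frac Vw\sum_{i=1}^we^{-\kappa_0x_i^2/2},\qquad\kappa_0=1-V^{-2},$$

where $g$ is the $N(0,V^2)$ density. Let $\pi_i=e^{-\kappa_0x_i^2/2}/\sum_{i'}e^{-\kappa_0x_{i'}^2/2}$ be the posterior probability that $i$ was selected. Then

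$$\partial_i\log\mathfrak p=-x_i/V^2-\kappa_0x_i\pi_i.$$

Since $\mathfrak p$ is even in each coordinate, its Fisher information matrix for location is diagonal. The first term of the score has second moment at most $V^{-2}=w^{-4/3}$. For the second term,

$$E(x_i^2\pi_i^2)=w^{-1}E(x_i^2\pi_i\mid i\text{ selected}).$$

Given that $i$ is selected, the count $X=\#\{i'\ne i:|x_{i'}|\le1\}$ is independent of $x_i$. It is binomial with $w-1$ trials and success probability at least $c/V$, so $E(1+X)^{-1}\le CV/w$. Since $\pi_i\le e^{1/2}/(1+X)$, we obtain $E(x_i^2\pi_i^2)\le CV/w^2=Cw^{-4/3}$.

Let $p_f$ be the density of $y$ under this mixture. Integrating the derivative of $\sqrt{p_f}$ along a segment gives

$$\int\big(\sqrt{p_{f+d}}-\sqrt{p_f}\big)^2\le Cw^{-4/3}\sum_i\frac{d(t_i)^2}{\tau(t_i)^2}.$$

The interior of a dyadic interval $I$ contains at most $n|I|$ design points. Hence, for every real $a$,

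$$\int\big(\sqrt{p_{f+a\varphi_I}}-\sqrt{p_f}\big)^2\le\frac{Ca^2N|I|}{\min_I\tau^2}. \tag{21}$$

For (iii), take instead the fixed vector with $\sigma_i=\tau_a$ at the first point of $W_a$ and $\sigma_i=\sqrt w\,\tau_a$ at its other points. The interior of $I$ contains at most $n|I|/w$ first points. So (21) holds with $N=n/w$. For $w=1$ this vector is $\tau$. The rest of the proof uses only (21).

*The hypercube.* Put $\eta_k=\tau^*(2^{-k})/\sqrt N$. By Lemma 3 there is a configuration of cost at most $M$ and value at least $c\Phi(\tau,N)$.

The set $\{\tau\ge\tau^*(2^{-k})\}$ has measure at least $2^{-k}$. It therefore meets one of the monotone runs in an interval of length at least $2^{-k}/H$, adjacent to the high end of that run. (For a constant run, fix either end.) Assign $k$ to such a run. Keep only the indices assigned to the run with the largest total value. This loses at most a factor $H$.

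The points of that run whose distance from its high end lies in $(2^{-k-1}/H,\ 2^{-k}/H)$ form disjoint intervals as $k$ varies. The $k$-th of them contains a dyadic interval of length $2^{-k-h}$, where $h=\lceil\log_2(8H)\rceil$. Split this dyadic interval into a family $\mathcal I_k$ of $2^{j_k-k}$ intervals of level $j_k+h$. Consider

$$f_\zeta=c_2\sum_k2^{k/2}x_k\sum_{I\in\mathcal I_k}\zeta_I\varphi_I,\qquad\zeta_I\in\{0,1\}.$$

By (14),

$$2^{j_k(s-1/p)}\,2^{(j_k-k)/p}\,2^{k/2}x_k=u_k.$$

So (4) shows that all the $f_\zeta$ lie in $\mathcal F$ when $c_2$ is small.

By (21) and (14), changing one $\zeta_I$ moves the law of $y$ by a squared Hellinger distance at most $Cc_2^2x_k^22^{k-j_k}/\eta_k^2\le Cc_2^2$. For small $c_2$, neighboring laws are thus within $1/2$ in total variation. The bumps have disjoint supports. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) therefore bounds the average risk below by a constant times the sum of their squared norms. That sum is at least $c_H\sum_kx_k^2$. This proves (ii) and the lower bound in (iii).

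For $R_n$, discard the indices with $2^{j_k+h}\ge n$. The indices with $j_k=j$ have total value

$$4^{-js}\sum_{k:\,j_k=j}u_k^2\,4^{-k(1/2-1/p)}\le CM^24^{-js_0}.$$

Here we use $k\le j$ and a geometric series if $p\ne2$, and the cost bound if $p=2$. So the discarded value is at most $C_HM^2n^{-2s_0}$. Each remaining $\varphi_I$ equals one on at least half of the design points in $I$, and the argument above applies. ∎

### 5.4 Proof of Theorem 2

Write $\ell=\log n$. We first show that, with probability at least $1-n^{-2m-2}/2$,

$$|S_\lambda(y-P)-ES_\lambda(y-P)|\le A_0\big\{\sqrt{Q_\lambda(y-P)\,\ell}+\ell\big\} \tag{22}$$

for all blocks, all $P$ and all $\lambda$. This is the relative deviation inequality of Vapnik and Chervonenkis. We recall the argument because our observations are not identically distributed.

Write $S,Q$ for the two statistics, and $S',Q'$ for their values on an independent copy $y'$. By Sauer's lemma, the triples $(B,P,\lambda)$ produce at most $n^{C_m}$ patterns of summands on the pooled sample. Swap $y_i$ and $y_i'$ at random and apply Hoeffding's inequality. With probability at least $1-n^{-2m-2}/4$, all triples satisfy

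$$|S-S'|+|Q-Q'|\le C_m\sqrt{(Q+Q')\ell}. \tag{23}$$

In particular, they satisfy $Q'\le2Q+C_m'\ell$.

For a fixed triple, Chebyshev's inequality shows that, with probability at least $1/2$, both $|S'-ES|$ and $|Q'-EQ|$ are at most $2\sqrt{EQ}$. In that case $|S'-ES|\le2\sqrt{Q'}+4$. So if $y$ violates (22) with a large $A_0$, then (23) fails with conditional probability at least $1/2$. This proves the claim.

Next apply (7) with $\rho$ a large multiple of $\ell$, and take a union bound. With probability at least $1-n^{-2m-2}/2$, we have $\xi_B\le C_m\sqrt\ell$ for all pairs $(B,w)$ with $L\ge\ell$. We work on the intersection of this event with (22).

*The lack of fit.* By symmetry and unimodality of the noise, $Eh_i(P,\lambda)$ has the sign of $f(t_i)-P(t_i)$ for every $\lambda$. Hence (22) gives

$$\Delta_I(P)\le\|f-P\|_I. \tag{24}$$

Now suppose that $\delta\le\pm(f-P)\le2\delta$ on a block $B$ of $I$, with $\delta>\tilde e_I$. Put $x=\pm(y-P)$, and take the $w$ that attains the minimum for $B$ in the definition of $\tilde e_I$. For large $A_1$, Lemma 1 gives $Z_B(x)\ge(c_1/2)\sqrt{A_1\ell/L}$. By (11), either

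$$S_\infty(x)\ge(c_1/4)\sqrt{A_1n_B\ell}\qquad\text{or}\qquad S_{\lambda(x)}(x)\ge(c_1/4)\sqrt{A_1T\ell}.$$

Almost surely no $m+1$ data points lie on the graph of a polynomial. So $Q_{\lambda(x)}(x)\le T/4+2m\le T$. Since $n_B\ge T\ge A_1\ell$, the vector $x$ is declared positive in both cases when $A_1$ is large. Thus Lemma 2 applies with $e=\tilde e_I$.

*The iteration.* Taking a best approximating polynomial in (24), and using Lemma 2, we get on $I$

$$f-3b_I\le U_I^+\le f+5b_I+2\tilde e_I,\qquad f-5b_I-2\tilde e_I\le U_I^-\le f+3b_I.$$

Consequently, on $I\in\mathcal D_j$,

$$|\tilde f_j-f|\le5b_I+2\tilde e_I\qquad\text{and}\qquad|\tilde f_j-f|\le\max\{|\tilde f_{j-1}-f|,\ 3b_I\}.$$

The numbers $b_I$ are at most $\|f\|_\infty$ and do not increase as $I$ shrinks. The final clipping does not increase the error. This proves (i).

*The global risk.* By (4), $\|f\|_\infty\le n$ except for boundedly many $n$, and these are absorbed in $C$. The exceptional event in (i) then contributes at most $4n^{-2m}$.

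Now let $J$ be the largest integer with $N2^{-J}\ge A_1K\ell$. If $J<1$, the bound $3\|f\|_\infty$ suffices. Otherwise, for $I$ of level less than $J$, let $v_I$ be the minimum of $\bar b_I$ and the largest value of $\tilde e$ on $I$ and its halves.

Let $I_0\supset\dots\supset I_J$ be the dyadic intervals containing $t$, and let $j$ be the first index with $\tilde e_{I_j}>b_{I_j}$. By (i), the error at $t$ is at most $Cv_{I_0}$ if $j=0$, at most $7v_{I_{j-1}}$ if $1\le j\le J$, and at most $7b_{I_J}$ if there is no such $j$. Hence

$$|\tilde f-f|\le C\sum_Iv_I1_I+7\sum_{I\in\mathcal D_J}b_I1_I.$$

By (19), Lemma 4 applies with $Y_k=1$ and $\eta_k=\tau^*(2^{-k}/(8K))\sqrt{\ell/N}$. Now use (18), and (20) with $N/\ell$ in place of $N$. This proves (ii) for both risks. ∎

### 5.5 Proof of Proposition 1

We use the two-point method of Lepski (1990) and Brown and Low (1996). Choose $k$ with $2^{-2ks'}\asymp(\log n/n)^{2s\alpha}$, and let $I=[0,2^{-k})$. Put $\sigma_i^2=n2^{-2ks'}/\log n$ on $I$ and $\sigma_i=1$ elsewhere. For large $n$ we have $2^k\le n$, and $\sigma$ is nonincreasing.

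Take $w=1$ and $\tau=\sigma$, and replace every entry of $u$ in (9) by $M$. For smoothness $s$ this gives

$$\Phi(\tau,n)\le Cn^{-2s\alpha}+C2^{-2ks'}(\log n)^{-2s\alpha}=O(n^{-2s\alpha}).$$

For smoothness $s_1$ it gives

$$\Phi(\tau,n)\le Cn^{-2s_1/(2s_1+1)}+C2^{-2k(s'+s_1-s)}=O(n^{-\lambda_0})$$

for some $\lambda_0>2s\alpha$. Theorem 1 and Remark 2 yield the two upper bounds.

For small $c_3$, the function $f_1=c_32^{-k(s-1/p)}\varphi_I$ lies in $\mathcal F$ by (4). It satisfies

$$\|f_1\|_{L_2}^2\asymp(\log n/n)^{2s\alpha},\qquad\sum_if_1(t_i)^2/\sigma_i^2\le c_3^2\log n.$$

So the likelihood ratio of $f_1$ to $0$ has second moment at most $n^{c_3^2}$ under $f=0$. Take $c_3^2<\lambda_0-2s\alpha$. If $R(\check f,0)=O(n^{-\lambda_0})$, the Cauchy–Schwarz inequality gives

$$E_{f_1}\|\check f\|_{L_2}=O\big(n^{(c_3^2-\lambda_0)/2}\big)=o(\|f_1\|_{L_2}).$$

Hence $R(\check f,f_1)\ge\|f_1\|_{L_2}^2/4$ for large $n$. ∎
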